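\documentclass[reqno,oneside]{amsart}
\usepackage{amssymb,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{theorem}{section}

\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[]{Optimal Lower Bounds for the Gaussian $\boldsymbol{Q}$-function by Sums of Chernoff-type Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The single-exponential lower bound of C\^ot\'e, Psaromiligkos, and Gross for the Gaussian $Q$-function is improved in closed form for every order above $1/2$, and the tightest lower bound with $N$ such terms is characterized for every $N$. Its largest gap on $x\ge0$ is shown to be asymptotic to $\sqrt{8e/\pi}\,N^{-1/4}e^{-\pi\sqrt N}$. The least relative gap on $[0,X]$ is also found up to a factor $1+o(1)$, uniformly in $X\ge1$ as $N/\log(2X)\to\infty$. We obtain these asymptotics by constructing quadrature rules whose errors nearly equioscillate and by counting the oscillations.
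\end{abstract}

\maketitle

\section{Introduction}

The upper tail of the standard normal distribution is the Gaussian $Q$-function,
\[ Q(x)=\frac1{\sqrt{2\pi}}\int_x^\infty e^{-t^2/2}\,dt,\quad x\in\mathbb R. \]
It has no elementary closed form, and in error-rate calculations it is often replaced by a bound
\begin{equation}\label{EQ:G}
G(x)=\sum_{j=1}^N\alpha_je^{-\kappa_jx^2/2},
\end{equation}
which is easy to raise to powers and to average over a fading distribution. Each term is said to be of Chernoff type, with weight $\alpha_j$ and order $\kappa_j/2$. This note asks how tight a lower bound of the form (\ref{EQ:G}) can be.

For one term and $\kappa>1$, the bounds of Chang et al.~\cite{Chang} and C\^ot\'e et al.~\cite{Cote} can both be written as $Q(x)\ge\alpha(y)e^{-\kappa x^2/2}$, where
\begin{equation}\label{EQ:alpha}
\alpha(y)=\frac{\sqrt y}{\sqrt{2\pi}\,\kappa}\,e^{(\kappa-1)/(2y)}.
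\end{equation}
This weight is strictly increasing for $y\ge\kappa-1$. The first bound has $y=\kappa-1$, and the second has $y=(\kappa-1)+\frac\pi2(\kappa-1)^2$. Related one-term bounds appear in \cite{Gasull,Wu}. We begin by increasing $y$ further.

One term cannot make the gap arbitrarily small, so our main concern is general $N$. Tanash and Riihonen~\cite{Tanash} posed the problems of minimizing the absolute gap on $[0,\infty)$ and the relative gap on $[0,X]$, and solved the associated equioscillation equations numerically for $N\le25$. The closest theoretical result is due to Darrow~\cite[Theorems~2.1 and~3.1]{Darrow}. For Laplace transforms of densities comparable to $s^{-3/2}$ on $[1,\infty)$, which is the tail behavior that arises for $Q$, it gives the best two-sided error of $N$ exponentials as $\exp(-\pi\sqrt N+O(\log N))$. For both lower-bound problems we determine the exponent, the power of $N$, and the constant. This is the precision of Stahl's theorem on rational approximation~\cite{Stahl}. The optimal coefficients are characterized but are not given in closed form.

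Two of our tools are borrowed. The characterization adapts the zero-counting argument of Kammler~\cite{Kammler} for two-sided approximation; see also \cite{Li}. The quadrature rules place their nodes at level points of an analytic phase and express the error as a contour integral, as in \cite{Trefethen} and \cite[Lemma~3.3]{Darrow}. The constants come from tuning the phase and evaluating that integral asymptotically instead of bounding it.

The next section states and proves the results.

\section{Main Results}

\begin{theorem}\label{Thm:one}
Let $\kappa>1$ and
\[ y=(\kappa-1)+\Bigl(\frac\pi2+\frac{\pi-3}{\kappa}\Bigr)(\kappa-1)^2. \]
Then $Q(x)>\alpha(y)e^{-\kappa x^2/2}$ for all real $x$. The weight $\alpha(y)$ is strictly larger than that of \cite{Cote}.
\end{theorem}

Let $\mathcal L_N$ be the set of functions (\ref{EQ:G}), with arbitrary real $\alpha_j$ and $\kappa_j$, such that $G\le Q$ on $\mathbb R$. For $X>0$, define
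\[ E_N=\inf_{G\in\mathcal L_N}\,\sup_{x\ge0}\bigl(Q(x)-G(x)\bigr),\qquad
\varepsilon_N(X)=\inf_{G\in\mathcal L_N}\,\sup_{0\le x\le X}\Bigl(1-\frac{G(x)}{Q(x)}\Bigr). \]

\begin{theorem}\label{Thm:opt}
For every $N\ge1$, each infimum is attained by exactly one function $G$. It has $N$ positive weights and distinct $\kappa_j>1$. It touches $Q$ at exactly $N$ points, which cut $[0,\infty)$, respectively $[0,X]$, into $N+1$ intervals, and the gap being minimized attains its maximum in each of them.
\end{theorem}

\begin{theorem}\label{Thm:main}
As $N\to\infty$,
\[ E_N\sim\sqrt{\frac{8e}{\pi}}\;N^{-1/4}e^{-\pi\sqrt N}. \]
Moreover, uniformly in $X\ge1$ as $N/\log(2X)\to\infty$,
\[ \varepsilon_N(X)\sim4\sqrt2\,e^{-\pi\ell/2},\quad\text{where $\ell>0$ solves}\quad
\frac{\ell^2}4+\frac\ell\pi\log\frac{eX}{\sqrt\pi\,\ell}=N. \]
In particular, $\varepsilon_N(X)\sim eX\sqrt{8/(\pi N)}\,e^{-\pi\sqrt N}$ for fixed $X\ge1$.
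\end{theorem}

The root $\ell$ is unique, since the left side of its equation has a positive derivative when $X\ge1$. All three proofs use Craig's formula~\cite{Craig} in the form
\begin{equation}\label{EQ:H}
H(t):=e^tQ(\sqrt{2t})=\frac1{2\pi}\int_0^\infty\frac{e^{-st}\,ds}{(1+s)\sqrt s},\quad t\ge0.
\end{equation}
Replacing $s$ by $s/t$ shows that $2\sqrt{\pi t}\,H(t)$ increases strictly from $0$ to $1$. Since $G$ is even and $Q$ decreases, a lower bound need only be checked for $x\ge0$.

\subsection{Proof of Theorem~\ref{Thm:one}}
Let $R(x)=\sqrt{2\pi}\,Q(x)e^{x^2/2}$. We have just seen that $xR(x)$ increases from $0$ to $1$. The logarithmic derivative of $Q(x)e^{\kappa x^2/2}$ is $\kappa x-1/R(x)$. Hence this function is smallest at the root $z$ of $\kappa zR(z)=1$, where its value is $\alpha(z^{-2})$. It suffices to prove that $\xi=y^{-1/2}$ exceeds $z$, or equivalently that
\[ D(\kappa)=Q(\xi)-\frac{e^{-\xi^2/2}}{\sqrt{2\pi}\,\kappa\xi}>0. \]
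As $\kappa\to1$ we have $\xi\to\infty$, and as $\kappa\to\infty$ we have $\kappa\xi\to\sqrt{2/\pi}$. So $D\to0$ at both ends. Differentiation shows that $D'$ is a positive multiple of
\[ \frac{2y^2-\kappa(y-\kappa+1)y'}{(\kappa-1)^2}
=2-\Bigl(\frac\pi2+\frac{\pi-3}\kappa\Bigr)\Bigl(1+3(\pi-3)\Bigl(1-\frac1\kappa\Bigr)\Bigr). \]
This quadratic in $1/\kappa$ equals $5-3\pi/2>0$ at $\kappa=1$ and tends to $2-\pi(3\pi-8)/2<0$ as $\kappa\to\infty$. It therefore changes sign exactly once. Thus $D$ first increases and then decreases, so $D>0$. \qed

\subsection{Proof of Theorem~\ref{Thm:opt}}
We put $t=x^2/2$ and treat the absolute problem (A) and the relative problem (R) together, with the following data:
\[
\begin{array}{c|ccccc}
 &\lambda&f(t)&W(t)&I&m(s)\\ \hline
\text{A}&0&e^{-t}H(t)&1/2&[0,\infty)&1/(2\pi s\sqrt{s-1})\\
\text{R}&1&H(t)&H(t)&[0,X^2/2]&1/(2\pi(1+s)\sqrt s)
\end{array}
\]
In both problems $f(t)=\int_{1-\lambda}^\infty e^{-st}m(s)\,ds$. From now on a \emph{sum} is a function $\sum\alpha_je^{-s_jt}$ with real $\alpha_j,s_j$. Let $\mathcal E_N$ be the infimum of $\sup_I(f-G)/W$ over sums with at most $N$ terms and $G\le f$ on $[0,\infty)$. Then $\mathcal E_N=2E_N$ in A and $\mathcal E_N=\varepsilon_N(X)$ in R.

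We use two standard facts about Chebyshev systems~\cite{Karlin}. For distinct $s_j$, a nontrivial combination of the first $k+1$ functions in the list
\begin{equation}\label{EQ:list}
e^{-s_1t},\ te^{-s_1t},\ e^{-s_2t},\ te^{-s_2t},\ \dots
\end{equation}
has at most $k$ real zeros, counted with multiplicity. Also, a sum with at most $k$ terms that is alternately nonnegative and nonpositive at $k+1$ points vanishes identically.

We first minimize over sums with nonnegative weights. The weights are at most $1/2$, and the exponents that occur exceed $1-\lambda$ because $H(t)\to0$. From a minimizing sequence, extract a subsequence with convergent parameters, discarding terms whose exponents tend to infinity. The inequalities pass to the limit for $t>0$, and then to $t=0$ by continuity. We obtain a minimizer $G$ with $n\le N$ positive weights and distinct exponents $s_j>1-\lambda$. Its gap $\epsilon$ is positive, since $f'(0+)=-\infty$.

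Let $Z_0$ be the set of zeros of $f-G$ in $[0,\infty)$, and let $Z_1$ be the nonempty compact subset of $I$ where $f-G=\epsilon W$. Since $f'(0+)=-\infty$, we have $0\notin Z_0$, so all these zeros are at least double. There are at most $n$ of them. Indeed, suppose that $t_0,\dots,t_n\in Z_0$. Then the measure $m(s)\,ds-\sum\alpha_j\delta_{s_j}$ annihilates every $e^{-t_is}$ and $se^{-t_is}$. Some nontrivial combination of the first $2n+1$ of these functions has double zeros at the $s_j$. It has no other zeros, so it has one sign and cannot be annihilated.

Consequently $Z_0\cup Z_1$ splits into $k+1\le2n+1$ consecutive blocks that lie alternately in the two sets. Choose $k$ points separating the blocks. If $k<2n$, a combination $D$ of the first $k+1$ functions (\ref{EQ:list}) changes sign exactly at these points, and we may take $D<0$ on $Z_0$ and $D>0$ on $Z_1$. If $k=2n$ and $n<N$, we obtain such a $D$ by appending one exponential whose exponent exceeds $1-\lambda$ and is smaller than every $s_j$. The last block then lies in $Z_1$, so $D>0$ for large $t$, and the new coefficient is nonnegative.

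In either situation there are sums $G_h=G+hD+o(h)$, locally uniformly as $h\downarrow0$, with at most $N$ terms and nonnegative weights. Beyond a fixed value of $t$ we have $0\le G_h\le f$, and in A also $f<\epsilon W/2$. So for small $h$ the sum $G_h$ is a lower bound with a smaller gap, which is impossible.

Hence $n=N$, and $(f-G)/W$ takes the values $\epsilon,0,\dots,0,\epsilon$ at $2N+1$ successive points of $I$. Let $\tilde G$ be any sum with at most $N$ terms and $0\le f-\tilde G\le\epsilon W$ on $I$. Then $\tilde G-G$ has at most $2N$ terms and alternates weakly in sign at these points, so $\tilde G=G$. \qed

\subsection{Proof of Theorem~\ref{Thm:main}}
The preceding paragraph shows that $\mathcal E_N$ is unchanged if $G\le f$ is required only on $I$. This lets us work with two-sided errors.

\begin{lemma}\label{Lem:compare}
Let $S$ be a sum with at most $n$ terms, and let $\eta>0$.
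\begin{enumerate}
\item[(a)] If $|f-S|\le\eta W$ on $I$ and $n<N$, then $\mathcal E_N\le2\eta$.
\item[(b)] If $(f-S)/W$ alternates in sign, with modulus at least $\eta$, at $n+N+2$ points of $I$, then $\mathcal E_N\ge2\eta/(1+\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use $S-\eta/2$ in A and $S/(1+\eta)$ in R. Suppose that (b) fails, and let $G$ be optimal. Put $\tilde G=G+\mathcal E_N/4$ in A and $\tilde G=G/(1-\mathcal E_N/2)$ in R. Then $|f-\tilde G|<\eta W$ on $I$. So $\tilde G-S$ alternates strictly at $n+N+2$ points, although it has at most $n+N+1$ terms.
\end{proof}

We construct sums for both parts, using a parameter $\ell\to\infty$. Put $a=1$ in A and $a=2\ell/X^2$ in R, and let
\begin{gather*}
\eta=2\sqrt2\,e^{-\pi\ell/2},\qquad M=\ell^{1/3},\qquad\Lambda=\ell+\lambda\log X,\\
\nu=\nu(\ell)=\frac{\ell^2}4+\frac\ell{2\pi}\log\frac{2e^{1+\lambda}}{\pi a\ell}.
\end{gather*}
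All estimates are uniform in $X\ge1$ and in the variables $t$ and $v$. The constants in $O$, $\lesssim$, and $\asymp$, and the rates in $o$, may depend on two fixed numbers $\delta$ and $K$ introduced below.

Write $w(t)=2\sqrt{\pi t}\,W(t)$. Since $w$ increases and $W$ does not, $0\le tw'/w\le1/2$. Also $w(t)\sim\sqrt{\pi t}$ as $t\to0$. In R, we have $w\uparrow1$ and $W(t)\asymp(1+t)^{-1/2}$.

We first choose the density of the nodes. For $v\ge0$, put $\sigma=\sigma(v)=ae^v/2$, and let $p_0(v)$ be the unique positive solution of
\begin{equation}\label{EQ:p0}
e^{-\pi p_0/2}=e^{-\pi\ell/2}(1+\sigma)\,w(p_0/\sigma).
\end{equation}
If $\gamma$ denotes $tw'/w$ at $t=p_0/\sigma$, then $(\pi/2+\gamma/p_0)p_0'=\gamma-\sigma/(1+\sigma)$. So $|p_0'|\le1$, and $p_0$ decreases strictly where $\sigma>1$. We also have
\begin{align}
p_0&=\ell+o(1)&&\text{if }\log\sigma\le-M,\label{EQ:flat}\\
\pi p_0+\log p_0&=\pi\ell-\log(\pi\sigma)+o(1)&&\text{if }\log\sigma\ge M.\label{EQ:slope}
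\end{align}
The first range occurs only in R, where $w\le1$ gives $p_0\ge\ell-o(1)$ and hence $w(p_0/\sigma)\to1$. In the second range, $(1+\sigma)w(\ell/\sigma)>1$ gives $p_0\le\ell$ and hence $p_0/\sigma\to0$. Between these ranges, $p_0=\ell+O(M)$ by the Lipschitz bound. Note that $\sigma(0)\le\ell$.

There is thus a unique $V$ with $p_0(V)=M$, and $\log\sigma(V)=\pi\ell+O(M)$. Define
\begin{gather*}
J=\{v\ge0:\ v\le M,\ \text{or }|\log\sigma|\le2M,\ \text{or }v\ge V-M\},\qquad p_1=\max(p_0,M),\\
p^+=p_1+(M-\dist(v,J))_+,\qquad p^-=p_1-(K-\dist(v,J))_+,
\end{gather*}
where $K>0$ is fixed, and extend $p_1$ and $p^\pm$ evenly. Let $p$ be either $p^+$ or $p^-$. Then $p$ is $2$-Lipschitz, at least $M/2$, and constant on $[V,\infty)$. Put
\[ c=p(0)=\ell+O(M),\qquad P(v)=\frac12\int_{\mathbb R}p(v-h)\sech h\,dh. \]
The amplitude of the error will be governed by
\begin{equation}\label{EQ:r}
r(v)=\frac{2\sqrt2\,e^{-P}}{\eta(1+\sigma)w(p/\sigma)}
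=e^{\pi p_0/2-P}\,\frac{w(p_0/\sigma)}{w(p/\sigma)},\quad v\ge0.
\end{equation}

\begin{lemma}\label{Lem:profile}
For both choices of $p$, we have $r(v)\lesssim\min(1,e^{(V-v)/2})$ and
\begin{equation}\label{EQ:area}
\int_0^Vp\,dv+\lambda c=2\pi\nu+o(\Lambda).
\end{equation}
For $p^+$, we have $r\le1+o(1)$ off $J$ and $r\lesssim e^{-M}$ on $J$. For $p^-$, we have $r\ge1-o(1)$ off $J$ and $r\ge e^{K-C_0}$ on $J\cap[0,V]$, with $C_0$ absolute.
\end{lemma}

\begin{proof}
The kernel $\frac12\sech$ is positive and even, with mass $\pi/2$. Hence $|P-\pi p/2|\le C_0$, which gives the claims on $J$. Off $J$, (\ref{EQ:flat}) and (\ref{EQ:slope}) show that $p_1(v+h)+p_1(v-h)-2p_1(v)\to0$ uniformly in $v$ for each fixed $h$. This difference is at most $2|h|$ in modulus. By dominated convergence, the convolution of $p_1$ with the kernel is $\pi p_1/2+o(1)$ there. As $p^-\le p_1\le p^+$, the claims off $J$ follow.

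On $[0,V]$ we have $p\ge p_0-K$, so $r\lesssim1$. Beyond $V$, the function $p$ is constant and $(1+\sigma)w(p/\sigma)\asymp\sqrt{p\sigma}$, which gives the decay of $r$.

Replacing $p$ by $p_0$ and $c$ by $\ell$ changes the left side of (\ref{EQ:area}) by $O(M^2)=o(\ell)$. The range $\log\sigma\le M$ contributes $\ell(M-\log(a/2))+o(\Lambda)$ to the integral. The remaining range has length $O(\ell)$. On it, $p_0$ is within $o(1)$ of the solution $\tilde p$ of (\ref{EQ:slope}) without the error term. We have $dv=-(\pi+1/\tilde p)\,d\tilde p$, and $\tilde p$ falls from $\ell-(M+\log(\pi\ell))/\pi+o(1)$ to $M+o(1)$. This range therefore contributes
\[ \frac\pi2\ell^2-\ell\bigl(M+\log(\pi\ell)\bigr)+\ell+o(\ell). \]
Adding the two contributions and $\lambda\ell$ proves (\ref{EQ:area}).
\end{proof}

Next we turn $p$ into an analytic phase. Let
\[ \psi(u)=\int_0^\infty\frac{p(h)\sinh u}{\cosh u+\cosh h}\,dh,\qquad
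\theta(u)=\psi(u)+\lambda c\tanh u,\qquad B=e^{i\theta}. \]
The function $\psi$ is odd and analytic for $|\Im u|<\pi$, and
\[ \psi'(u)=\frac14\int_{\mathbb R}p(h)\sech^2\frac{u-h}2\,dh,\qquad
\Im\psi(v+i\beta)=\frac12\int_{\mathbb R}\frac{p(h)\sin\beta\,dh}{\cosh(v-h)+\cos\beta}. \]
The first kernel is even with integral $1$, and $p$ is Lipschitz. So, for $|\Im u|\le2$, real $v$, and fixed $k\ge2$,
\begin{equation}\label{EQ:psi}
\psi'(u)=p(\Re u)+O(1),\qquad\psi^{(k)}(u)=O(1),\qquad\psi(v)=\int_0^vp+O(1).
\end{equation}
Moreover, $\theta'>0$ on $\mathbb R$, and $|B|<1$ for $0<\Im u<\pi/2$ (for $0<\Im u<\pi$ in A). For real $v\ne0$, we have $|B(v+i\pi/2)|=e^{-P(v)}$.

The substitution $s(u)=a(\cosh u-\lambda\sech u)$ gives $f(t)=\int_0^\infty e^{-ts(u)}g(u)\,du$, where $g=m(s)s'$ is
\[ \frac{\cosh(u/2)}{\sqrt2\,\pi\cosh u}\ \text{ in A},\qquad
\frac{\sqrt{a\cosh u}\,(1+\sech^2u)}{2\pi(1+s(u))}\ \text{ in R}. \]
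Both functions are even. For $0\le\Im u\le\pi/2$, their only singularities are $i\pi/2$ and, in R, one simple pole where $s=-1$.

Let $\Gamma$ be the line $\Im u=\pi/2$, oriented to the right, with a semicircular detour around $i\pi/2$. Take $\delta=1$ for $p^+$, and any fixed $\delta\in(0,1/10)$ for $p^-$. For $p^-$ in A, the detour passes above $i\pi/2$ with radius $\delta$. Otherwise it passes below, with a radius $\rho\in\{1/\ell,1/(9\ell)\}$ chosen so that $a/\rho\notin(1/3,3)$. In R we have $|s|\sim a/\rho$ on the detour and $s\in i\mathbb R$ on the line, so $|1+s|\asymp1+|s|$ on $\Gamma$. Finally, put
\[ F_t(u)=e^{-ts(u)}g(u)\frac{B(u)}{1+B(u)}. \]

\begin{lemma}\label{Lem:contour}
There is a sum $S$ with at most $\nu+o(\Lambda)$ terms such that
\[ f(t)-S(t)=\Re\int_\Gamma F_t(u)\,du+o(\eta W(t)),\quad t\ge0. \]
\end{lemma}

\begin{proof}
Define $u_j>0$ by $\theta(u_j)=(2j-1)\pi$, and let
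\[ S_\infty(t)=\sum_{j\ge1}\frac{2\pi g(u_j)}{\theta'(u_j)}\,e^{-ts(u_j)}. \]
By the residue theorem, $2S_\infty$ is the integral of $F_t$ just below $\mathbb R$ minus its integral just above $\mathbb R$. Below $\mathbb R$, use $B/(1+B)=1-B^{-1}/(1+B^{-1})$ and $B(\bar u)^{-1}=\overline{B(u)}$. It follows that $f-S_\infty$ is the real part of the upper integral. We move this contour to $\Gamma$, crossing at most one simple pole of $g$. Its contribution is a real multiple of $e^{\lambda t}$.

To justify these steps, fix $\ell$ and $X$ and let $\Re u\to\pm\infty$ in $|\Im u|\le\pi/2$. Then $\Re s\ge0$, $g=O(e^{-|\Re u|/2})$, and $\theta(u)-p(V)u$ tends to a real constant. The contours can thus be closed by vertical segments on which $B/(1+B)$ is bounded and $F_t\to0$.

Let $S$ consist of the pole term and the terms with $u_j\le U=V+4M$. There are at most $\theta(U)/(2\pi)+2$ of them, which is $\nu+o(\Lambda)$ by (\ref{EQ:area}) and (\ref{EQ:psi}). Beyond $U-1$ we have $\theta'\asymp M$, $g\asymp\sigma^{-1/2}$, and $s\ge1$. Comparison with an integral and (\ref{EQ:slope}) at $V$ bound the omitted terms by a constant times
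\[ e^{-t}\sigma(U)^{-1/2}\asymp e^{-t}\eta\sqrt M\,e^{(\pi/2-2)M}=o(\eta W(t)). \qedhere \]
\end{proof}

Since $F_t(-\bar u)=\overline{F_t(u)}$, the two halves of $\Gamma$ contribute equally to the real part. We have $s(i\pi/2+z)=i\omega(z)$, where
\[ \omega(z)=a\Bigl(\sinh z+\frac\lambda{\sinh z}\Bigr),\qquad
\omega'(z)=a\cosh z\Bigl(1-\frac\lambda{\sinh^2z}\Bigr). \]
The only possible positive zero of $\omega'$ is $v_*=\log(1+\sqrt2)$. Put
\[ q(v)=\Re\psi'(v+i\pi/2),\qquad\tau(v)=\frac{q(v)}{a\cosh v}\asymp\frac p\sigma. \]
By (\ref{EQ:psi}), $\tau'/\tau=-\tanh v+O(1/M)$, so $\tau$ decreases geometrically on $[\delta,\infty)$. A \emph{cutoff} will mean a smooth function with values in $[0,1]$ whose derivatives are $O(1)$. For a cutoff $\chi$ supported in $[\delta,\infty)$, write
\[ T_\chi(t)=2\Re\int_\delta^\infty\chi(v)F_t(v+i\pi/2)\,dv. \]
Fix such a cutoff $\chi_0$ that equals $1$ on $[2\delta,\infty)$.

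\begin{lemma}\label{Lem:outer}
\textup{(a)} If $t\ge0$ and $|\tau-t|\gtrsim\max(\tau,t)$ on the support of $\chi$, then $T_\chi(t)=o(\eta W(t))$.

\textup{(b)} Let $\Omega=\{v\ge3\delta:|v-v_*|\ge\delta\}$. For $v\in\Omega$ and $t=\tau(v)$,
\[ T_{\chi_0}(t)=\eta W(t)\bigl(b(v)r(v)\cos\Psi(v)+o(1)\bigr). \]
Here $b=1+o(1)$ off $J$. For large $\ell$, we have $b\asymp1$ on $\Omega$, with constants independent of $K$. The function $\Psi$ is continuous on $\Omega$. For $p^-$, its increments over the two components of $\Omega\cap[0,V]$ add up to at least $2\pi\nu-10\delta\ell-o(\Lambda)$.
\end{lemma}

\begin{proof}
For $v\ge\delta$, let
\[ \varphi(v)=\Re\theta(\delta+i\pi/2)+\int_\delta^v\tau\omega',\qquad\Phi_t=\varphi-t\omega, \]
so that $\Phi_t'=\omega'(\tau-t)$. On the line, $\Re\theta-\varphi$ has derivative $\lambda(q-c)/\sinh^2v$, and $q-c=O(1+v)$. Thus $\Re\theta-\varphi$ and its derivatives are bounded. We can write
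\[ F_t(v+i\pi/2)=\omega'Ae^{i\Phi_t},\qquad A=\frac{i\,m(i\omega)\,e^{-P+i(\Re\theta-\varphi)}}{1+B}. \]
For $k\ge1$ we have $\omega\asymp\sigma$, $\omega^{(k)}=O(\sigma)$, $\tau^{(k)}=O(\tau)$, $P^{(k)}=O(1)$, and $B^{(k)}=O(p^ke^{-\pi p/2})$. Hence $A^{(k)}=O(|A|)$, and $A$ has a bounded continuous argument. Since $|m(i\omega)|\asymp\sigma^{-1/2}(1+\sigma)^{-1}$, (\ref{EQ:r}) gives
\begin{equation}\label{EQ:A}
\sigma|A|\asymp\eta\,r\sqrt p\;W(\tau).
\end{equation}

For (a), split the integral by a smooth partition of unity into pieces of length at most $1$, with bounded overlap. Put $\mu=\sigma\max(\tau,t)\asymp p\max(1,t/\tau)$. Because
\[ \omega'e^{i\Phi_t}=\frac{(e^{i\Phi_t})'}{i(\tau-t)}, \]
one integration by parts bounds any piece by $O(\sigma|A|/\mu)$, even if it contains $v_*$. On pieces in $[2,\infty)$, we have $|\Phi_t'|\asymp\mu$ and $\Phi_t^{(k)}=O(\mu)$, and four integrations by parts give $O(\sigma|A|/\mu^4)$. By (\ref{EQ:A}), each piece, divided by $\eta W(t)$, is at most a constant times
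\[ r\,M^{1/2-j}\,\frac{W(\tau)}{W(t)}\,\min(1,\tau/t)^{j}, \]
where $j=1$ for $O(1)$ pieces and $j=4$ for the rest.

We add the pieces in three groups. Where $\tau\le t$, we use $W(\tau)/W(t)\le\sqrt{t/\tau}$ and obtain a geometric series with sum $O(M^{-1/2})$. Where $\tau>t$ and $\sigma<1/4$, we are in R and $\tau\ge\max(1,t)$. Then $W(\tau)/W(t)\lesssim\sqrt{(1+t)/\tau}$, with the same result. In the last group $W(\tau)\le W(t)$, there are $O(\ell)=O(M^3)$ pieces up to $V$, and $r$ decays geometrically after $V$. Its total is also $O(M^{-1/2})$. This proves (a).

For (b), part (a) lets us replace $\chi_0$ by a cutoff supported within $\delta/2$ of $v$ and equal to $1$ within $\delta/4$ of $v$. We use the stationary phase formula~\cite[Theorem~7.7.5]{Hormander}: if a real phase $\phi$ has bounded derivatives, $\phi'(v)=0$, and $|\phi'(h)|\gtrsim|h-v|$, then
\[ \int\zeta e^{i\mu\phi}=\zeta(v)\sqrt{\frac{2\pi}{\mu|\phi''(v)|}}\;e^{i\mu\phi(v)\pm i\pi/4}+O(1/\mu) \]
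for amplitudes $\zeta$ that are bounded with their derivatives and supported within a fixed distance of $v$. The sign is that of $\phi''(v)$. These conditions hold uniformly with $\mu=p(v)$, $\phi=\Phi_t/p(v)$, and our amplitude divided by $\sigma(v)|A(v)|$. By (\ref{EQ:A}), the remainder is $O(\eta W(t)M^{-1/2})$. The main term is
\[ 2|A|\sqrt{2\pi|\omega'/\tau'|}\,\cos\Psi(v),\qquad\Psi(v)=\Phi_{\tau(v)}(v)+O(1), \]
with $\Psi$ continuous on $\Omega$. This is the stated formula, with
\[ b=(1+o(1))\,2\pi|m(i\omega)|\,(1+\sigma)\sqrt{|\omega'|\coth v}\;\frac{w(p/\sigma)}{w(\tau)}. \]
On $\Omega$ we have $\omega\asymp|\omega'|\asymp\sigma$, with constants depending only on $\delta$, and $\tau\sim p/(\sigma(1+e^{-2v}))$. So $b\asymp1$ as claimed. Off $J$, we have $\omega\sim\omega'\sim\sigma$ and $|\log\sigma|\to\infty$, so $b\to1$.

Finally,
\[ \frac d{dv}\Phi_{\tau(v)}(v)=-\omega\tau'=q-(1-\lambda)q\sech^2v-q'+O(e^{-2v}). \]
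By (\ref{EQ:psi}), $\int_0^Vq=\Re\psi(V+i\pi/2)=\int_0^Vp+O(1)$. Also $\int_0^Vq\sech^2v\,dv=c+O(1)$ and $q(0)-q(V)=c+O(M)$. The first three terms thus integrate over $[0,V]$ to $\int_0^Vp+\lambda c+O(M)$. Their sum is at most $2\ell$, and $[0,V]\setminus\Omega$ has length $5\delta$. Now apply (\ref{EQ:area}).
\end{proof}

It remains to control the part of $\Gamma$ near $i\pi/2$.

\begin{lemma}\label{Lem:center}
\textup{(a)} For $p^+$ and $t\in I$, the integral of $|F_t|$ over the part of $\Gamma$ with $|\Re u|\le5$ is $o(\eta W(t))$.

\textup{(b)} For $p^-$ and $0\le t\le\tau(3\delta)$, we have $\int_\Gamma(1-\chi_0(|\Re u|))F_t\,du=o(\eta W(t))$.
\end{lemma}

\begin{proof}
We first check that $at\le c$ in R. In (a), equation (\ref{EQ:p0}) and $w\le1$ give $c\ge\ell-\log(1+\ell)+M\ge\ell\ge at$. In (b), for both problems,
\begin{equation}\label{EQ:edge}
at\le(1+o(1))\,c/\cosh3\delta.
\end{equation}
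So $W(c/a)\le W(t)$ in all cases, and (\ref{EQ:r}) yields
\begin{equation}\label{EQ:center}
\frac{\sqrt a}{1+a}\,e^{-P(0)}\lesssim\eta\,r(0)\sqrt c\;W(t).
\end{equation}

Write $u=i\pi/2+z$ with $|\Re z|\le5$. By (\ref{EQ:psi}),
\[ e^{-ts}B=e^{-P(0)}e^{i\epsilon(z)}e^{i\Xi(z)},\qquad\Xi=c(z+\lambda\coth z)-t\omega(z), \]
where $\epsilon$ and $\epsilon'$ are bounded. We claim that $\Im\Xi\ge-O(1)$ on $\Gamma$. On the line, $\Xi$ is real. On the lower detour in R, we have $\Xi=(c-at)/z+O(1)$ and $\Im(1/z)\ge0$. On the lower detour in A, we have $\Xi=-t\sinh z+O(1)$ and $\Im\sinh z\le0$. On the upper detour, $\Im\Xi\ge(c-t\cosh\delta)\Im z\ge0$. This proves the claim. Taking $t=0$ shows that $B$ and $B'$ are $O(\ell^3e^{-P(0)})=o(1)$ on this part of $\Gamma$.

In R, we have $|\omega|\asymp a/|z|$ and $|\omega'|\lesssim a/|z|^2$. Together with $|1+s|\asymp1+|s|$, these give
\begin{equation}\label{EQ:m}
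|m(i\omega)|+|z|\,\Bigl|\frac d{dz}m(i\omega)\Bigr|\lesssim\frac{\sqrt{|z|}}{\sqrt a\,(1+a)},
\end{equation}
where $m(i\omega)$ is continued along $\Gamma$. In A, (\ref{EQ:m}) holds in case (b) because $|z|\ge\delta$, while $|g|\lesssim\ell$ in case (a).

In (a) we therefore have $|g|\lesssim\ell^2\sqrt a/(1+a)$ for both problems. The assertion follows from (\ref{EQ:center}) and $r(0)\lesssim e^{-M}$.

In (b), the integrand is supported in $|z|\le2\delta$. There $g=i\omega'm(i\omega)$ and
\[ \Xi'=\omega'\Bigl(\frac c{a\cosh z}-t\Bigr). \]
By (\ref{EQ:edge}), the last factor has modulus $\asymp c/a$, and its derivative is $O(c/a)$. Integrate by parts once along $\Gamma$, so that $\omega'$ cancels. Since $|z|^{-1/2}$ has a bounded integral, (\ref{EQ:m}) bounds the result by a constant times
\[ \frac ac\cdot\frac{e^{-P(0)}}{\sqrt a\,(1+a)}. \]
By (\ref{EQ:center}), this is $O(\eta W(t)/\sqrt c)$.
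\end{proof}

We can now compare $\mathcal E_N$ with $\eta$. For large $\ell$ we have $\nu'(\ell)\ge\Lambda/4$. Let $\ell_N$ be the largest root of $\nu(\ell_N)=N$. It tends to infinity under the hypotheses of the theorem. Fix $h\in(0,1)$ and use each density in turn.

\medskip
\noindent\textbf{Case 1:} $p=p^+$ and $\ell=\ell_N-h$

If $0<t\le\tau(3)$, then $t=\tau(v)$ for some $v\in\Omega$. We apply Lemma~\ref{Lem:outer}(b), noting that $br\le1+o(1)$ by Lemma~\ref{Lem:profile}. If $t=0$ or $t>\tau(3)$, we apply Lemma~\ref{Lem:outer}(a) with a cutoff that vanishes up to $4$ and equals $1$ from $5$ on. In both situations, Lemmas~\ref{Lem:contour} and~\ref{Lem:center}(a) give
\[ |f-S|\le(1+o(1))\,\eta W\quad\text{on }I. \]
The sum $S$ has at most $N-h\Lambda/4+o(\Lambda)<N$ terms. By Lemma~\ref{Lem:compare}(a), $\mathcal E_N\le(2+o(1))\eta$.

\medskip
\noindent\textbf{Case 2:} $p=p^-$ and $\ell=\ell_N+h$

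Take $\delta=h/40$. By Lemmas~\ref{Lem:profile} and~\ref{Lem:outer}(b), we can fix $K$ so large that $br\ge1-o(1)$ throughout $\Omega\cap[0,V]$. The corresponding points $t=\tau(v)$ lie in $I$, by (\ref{EQ:edge}) and $c\sim\ell$. At these points, Lemmas~\ref{Lem:contour}--\ref{Lem:center} give
\[ (f-S)/W=\eta\,\bigl(br\cos\Psi+o(1)\bigr). \]
In each component, choose points where $\Psi$ passes successive multiples of $\pi$. This gives at least $2\nu-4\delta\ell-o(\Lambda)$ points at which $(f-S)/W$ alternates in sign with modulus at least $(1-o(1))\eta$. Now $S$ has $n\le\nu+o(\Lambda)$ terms, $\nu\ge N+h\Lambda/5$, and $4\delta\ell\le h\Lambda/10$. So there are at least $n+N+2$ such points. By Lemma~\ref{Lem:compare}(b), $\mathcal E_N\ge(2-o(1))\eta$.

\medskip
Letting $h\to0$ in the two cases gives $\mathcal E_N\sim4\sqrt2\,e^{-\pi\ell_N/2}$. In R, the equation $\nu(\ell_N)=N$ is the one in the theorem, and for fixed $X$ it gives
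\[ \ell_N=2\sqrt N-\frac2\pi\log\frac{eX}{2\sqrt{\pi N}}+o(1). \]
In A, we have $E_N=\mathcal E_N/2$ and
\[ \ell_N=2\sqrt N-\frac1\pi\log\frac e{\pi\sqrt N}+o(1). \]
Substituting these values proves Theorem~\ref{Thm:main}. \qed

\begin{thebibliography}{13}

\bibitem{Chang}
S.-H. Chang, P.~C. Cosman, and L.~B. Milstein, ``Chernoff-type bounds for the Gaussian error function,'' \emph{IEEE Trans. Commun.}, vol.~59, no.~11, pp.~2939--2944, 2011.

\bibitem{Cote}
F.~D. C\^ot\'e, I.~N. Psaromiligkos, and W.~J. Gross, ``A Chernoff-type lower bound for the Gaussian $Q$-function,'' arXiv:1202.6483, 2012.

\bibitem{Gasull}
A.~Gasull and F.~Utzet, ``Approximating Mills ratio,'' arXiv:1307.3433, 2013.

\bibitem{Wu}
M.~Wu, Y.~Li, M.~Gurusamy, and P.-Y. Kam, ``A tight lower bound on the Gaussian $Q$-function with a simple inversion algorithm, and an application to coherent optical communications,'' \emph{IEEE Commun. Lett.}, vol.~22, no.~7, pp.~1358--1361, 2018.

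\bibitem{Tanash}
I.~M. Tanash and T.~Riihonen, ``Global minimax approximations and bounds for the Gaussian $Q$-function by sums of exponentials,'' \emph{IEEE Trans. Commun.}, vol.~68, no.~10, pp.~6514--6524, 2020.

\bibitem{Darrow}
D.~Darrow, ``Sharp Gaussian approximation on the line,'' arXiv:2612.31705, 2026.

\bibitem{Stahl}
H.~Stahl, ``Best uniform rational approximation of $x^\alpha$ on $[0,1]$,'' \emph{Acta Math.}, vol.~190, pp.~241--306, 2003.

\bibitem{Kammler}
D.~W. Kammler, ``Chebyshev approximation of completely monotonic functions by sums of exponentials,'' \emph{SIAM J. Numer. Anal.}, vol.~13, pp.~761--774, 1976.

\bibitem{Li}
R.~Li, ``Certified minimax normal-scale mixtures for the logistic-normal integral,'' arXiv:2611.32270, 2026.

\bibitem{Trefethen}
L.~N. Trefethen and J.~A.~C. Weideman, ``The exponentially convergent trapezoidal rule,'' \emph{SIAM Rev.}, vol.~56, no.~3, pp.~385--458, 2014.

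\bibitem{Craig}
J.~W. Craig, ``A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations,'' in \emph{Proc. IEEE MILCOM}, 1991, pp.~571--575.

\bibitem{Karlin}
S.~Karlin and W.~J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. New York, NY: Interscience, 1966.

\bibitem{Hormander}
L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd~ed. Berlin: Springer-Verlag, 1990.

\end{thebibliography}
\end{document}
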